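# Efficient Information Sharing among the Arms of Noisy Structural Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, samples from one arm can be informative about the reward of another. Identification algorithms supply formulas for this transfer, but they do not tell us how much information there is to extract. We answer that question for every causal graph with unobserved confounders and every finite set of arms. We assume that the manipulated variables are finite and that the true model is *noisy*, meaning that each mechanism has a density bounded away from zero and infinity. The other variables may be continuous.

We first show that the identities used by identification algorithms account for all first-order restrictions on the arms' distributions. We then obtain the semiparametric efficiency bound and efficient influence function for the reward of any played arm, and of any arm identified through these identities. An estimator attains the bound whenever the arms' densities can be estimated in $L^4$ faster than $n^{-1/4}$. Finally, for finite domains and a unique best arm, we show that the optimal coefficient of $\log T$ in the regret equals the value of an explicit semidefinite program, up to an additive $O(\sum_z\Delta_z^{-1/2})$, where the $\Delta_z$ are the gaps.

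## Introduction

An experimenter who can act on a system in several ways sees many of the same mechanisms at work in every experiment. Structural causal bandits formalize this situation: arms are interventions on an unknown structural causal model (SCM) with a known graph (Lee and Bareinboim 2018). Lee and Bareinboim (2019) allowed some variables to be non-manipulable and used these variables to transfer information between arms. Their method derives several expressions for each reward and takes a minimum-variance average. They asked whether their identification procedure was complete. The identification problem has since been settled (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022).

The statistical question behind their method is different. *Given samples from all the arms, how accurately can a reward be estimated, and how much exploration does this save?*

For concreteness, consider the front-door graph $X\to W\to Y$, $X\leftrightarrow Y$, with $W$ non-manipulable. Their method estimates the reward of $do(X{=}0)$ from that arm and from the do-nothing arm. Yet $do(X{=}1)$ reveals the response of $Y$ to $W$, although it does not identify this reward. We will see that ignoring it can inflate the variance by an unbounded factor. Larger graphs also impose Verma constraints, which are independences that appear only after reweighting (Richardson et al. 2023). An optimal method must use all these relations at once, and a proof of optimality must show that none is missing.

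Efficiency theory is available for graphs without hidden variables (Rotnitzky and Smucler 2020), and for classes of hidden-variable graphs whose constraints are ordinary independences (Bhattacharya, Nabi, and Shpitser 2022; see also Guo and Nabi 2024). Guo et al. (2025) exploit the Verma constraint of the napkin graph. Li and Luedtke (2023) and Graham, Carone, and Rotnitzky (2024) treat data sources that share conditional distributions. Jung et al. (2023) give multiply robust estimators for effects identifiable from several experiments, without determining the efficiency bound of the graphical model. The closest structural result is due to Evans (2018). For one observational distribution on finite domains, he proved that the nested Markov model contains all equality constraints of a hidden-variable graph.

For bandits, Graves and Lai (1997) express optimal regret as an optimization over all alternative models. Here those alternatives are SCMs with unrestricted latent variables. Wei et al. (2023) give a lower bound of this kind and a solver that follows an approximation to it. Elahi, Kocaoglu, and Ghasemi (2026) study non-manipulable variables in the absence of confounding.

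Our contributions, for noisy SCMs with finite manipulated variables, are as follows.

1. We characterize the tangent space of the arms' distributions for every graph, with arbitrary domains for the remaining variables. It is the range of an explicit projection built from finitely many integrals and multiplications (Theorem 5).
2. We derive the efficient influence function of any reward that the arms *cover*, which includes all played arms and all effects identifiable from the available experiments (Theorem 6). We attain the bound under a rate condition on preliminary density estimates (Theorem 7).
3. For finite domains and a unique best arm, we determine the optimal regret constant up to $O(\sum_z\Delta_z^{-1/2})$ (Theorem 10). For comparison, treating the arms as unrelated costs order $\sum_z\Delta_z^{-1}$.

## Preliminaries

Let $\mathcal G$ be an acyclic causal graph on variables $V$, with bidirected edges for confounders and a reward $Y\in[0,1]$. For $C\subseteq V$, $Pa(C)$ consists of $C$ and its parents. A *sink* of $C$ is a member with no child in $C$. The *districts* (C-components) of $C$ are its components under the bidirected edges inside $C$. A nonempty set is *connected* if it has one district.

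Variable $i$ takes values in a standard Borel space with a reference probability measure $\nu_i$ that is not a point mass. Densities, integrals and $L^r$ norms refer to products of these measures. The operator $E_i$ integrates out $v_i$.

Let $\mathbb A$ be a finite set of arms. Arm $z$ sets the variables $Z\subseteq V\setminus\{Y\}$ and reveals all the others. The set $\mathbb A$ need not contain every value of $Z$, nor the do-nothing arm. Every variable set by an arm or by a target intervention $do(x)$ is finite, with $\nu_i$ uniform. We write $\mu_x=\mathbb E[Y\mid do(x)]$.

In an SCM conforming to $\mathcal G$, the confounders are independent, and variables sharing one are joined by a bidirected edge. Let $f_i(v_i\mid pa_i,u_i)$ be the density of variable $i$ given its parents and confounders, with its private noise integrated out.

**Definition 1 (Noisy SCM).** An SCM is *$\lambda$-noisy* if $\lambda\le f_i\le1/\lambda$ for all $i$. It is *noisy* if this holds for some $\lambda>0$.

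On finite domains, any SCM becomes noisy when each mechanism is mixed with an arbitrarily small amount of uniform noise.

Define $Q[C]=\mathbb E_U\prod_{i\in C}f_i$. Arm $z$ has density $p_z=Q[V\setminus Z]|_{v_Z=z}$, and we write $p=(p_z)_{z\in\mathbb A}$.

In the estimation problem, we observe $n_z$ independent samples from each arm, with $n=\sum_z n_z$ and $n_z/n\to w_z>0$. Let $\mathcal H$ be the Hilbert space of tuples $s=(s_z)$ with inner product
$$\langle s,s'\rangle=\sum_z w_z\int s_zs'_z\,p_z .$$

**Definition 2 (Tangent space).** A *path* through $p$ is a family of SCMs conforming to $\mathcal G$, noisy with a common constant, whose arm densities satisfy $(p_t-p)/t\to ps$ in $L^2$ as $t\to0$. We call $s$ its *score*. The *tangent space* $\mathcal T\subseteq\mathcal H$ is the closed span of all scores.

## Coordinates for the Arms

Identification algorithms rest on three properties of $Q$ (Tian and Pearl 2002). We begin by solving these properties as equations, without requiring an underlying SCM.

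**Definition 3 (Kernel system).** A *kernel system* is a family of bounded real functions $q[C]$, $C\subseteq V$, such that:

- (K1) $q[\emptyset]=1$, and $q[C]$ depends only on $v_{Pa(C)}$;
- (K2) $q[C]$ is the product of $q[D]$ over the districts $D$ of $C$;
- (K3) $E_iq[C]=q[C\setminus i]$ for every sink $i$ of $C$.

For a connected set $A$, let $H(A)$ be its set of sinks and put $\mathsf C_A=\prod_{i\in H(A)}(I-E_i)$. Define
$$\Theta=\bigoplus_{A\text{ connected}}\{\psi_A\in L^2(\nu_{Pa(A)}):\ \mathsf C_A\psi_A=\psi_A\}.$$
The next result is a function-valued counterpart of the discrete parametrization of Evans and Richardson (2019).

**Proposition 1.** *The map $q\mapsto\psi$, with $\psi_A=\mathsf C_Aq[A]$, is a bijection from kernel systems to bounded elements of $\Theta$. Its inverse is given by $q[\emptyset]=1$, by (K2) for disconnected sets, and for connected sets by*
$$q[A]=\psi_A+\sum_{\emptyset\ne J\subseteq H(A)}(-1)^{|J|+1}q[A\setminus J].\tag{1}$$

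*Proof.* In a kernel system, expanding $\mathsf C_A$ and applying (K3) gives (1). Thus $\psi$ determines $q$.

Conversely, define $q$ recursively from a bounded $\psi$. Properties (K1) and (K2) are immediate. We prove (K3) by induction on $|C|$.

If $C$ is disconnected, only the factor of the district $D\ni i$ involves $v_i$. Integration replaces this factor by $q[D\setminus i]$, and the product becomes $q[C\setminus i]$.

If $C$ is connected, apply $E_i$ to (1). The term $\psi_C$ vanishes. For nonempty $J\not\ni i$, the terms indexed by $J$ and $J\cup\{i\}$ cancel by induction. Only $q[C\setminus i]$ remains.

Finally, $\mathsf C_A$ annihilates $q[A\setminus J]$ for $J\neq\emptyset$, because this function is free of some sink of $A$. Hence $\mathsf C_Aq[A]=\psi_A$. □

Write $\Gamma_z(\psi)=q[V\setminus Z]|_{v_Z=z}$ and $\Gamma=(\Gamma_z)_z$. By (K3), $\Gamma_z(\psi)$ always integrates to one.

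Arm $z$ *reaches* a set if that set can be obtained from $V\setminus Z$ by repeatedly deleting a sink or passing to a district. Let $1_{z,A}(v)$ equal one if $z$ reaches $A$ and $v$ agrees with $z$ on $Z\cap Pa(A)$, and zero otherwise. The part of $\psi$ *seen* by $z$ is
$$\psi^z=(1_{z,A}\psi_A)_A .$$
It belongs to $\Theta$, since $1_{z,A}$ does not depend on $v_A$.

Algorithm 1 extracts these parts and rebuilds the arms from them. It accepts any tuple of functions bounded away from zero and infinity, including tuples that no SCM generates.

> **Algorithm 1 (Reconstruction).**
>
> 1. For each arm $z$ and connected set $A$ that it reaches, fix a sequence of steps leading to $A$. Start with the function $F=p_z$ and the set $C=V\setminus Z$.
>    - To delete a sink $i$, replace $F$ by $E_iF$.
>    - To pass to a district $D$, order $C$ topologically as $i_1,\dots,i_m$. Put $F_j=E_{i_{j+1}}\cdots E_{i_m}F$, and replace $F$ by $\prod_{j:i_j\in D}F_j/F_{j-1}$.
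> 2. Integrate the final $F$ over its arguments outside $Pa(A)$, apply $\mathsf C_A$, and multiply by $1_{z,A}$. Call the result $\Psi_z(p_z)_A$. Set it to zero if $z$ does not reach $A$.
> 3. Put $\Psi(p)_A=\sum_z\Psi_z(p_z)_A\big/\sum_z1_{z,A}$, with $0/0=0$.
> 4. Return $R(p)=\Gamma(\Psi(p))$.

**Proposition 2.** *For bounded $\psi$, we have $\Gamma_z(\psi)=\Gamma_z(\psi^z)$. If $\Gamma_z(\psi)$ has a positive lower bound, then $\Psi_z(\Gamma_z(\psi))=\psi^z$. In particular, $R(p)=p$ whenever $p=\Gamma(\psi)$ has a positive lower bound.*

*Proof.* The recursion for $q[V\setminus Z]$ visits only sets reached by $z$, which proves the first claim.

For the second, we show that step 1 maintains $F=q[C]$ on $v_Z=z$. Deleting a sink preserves this by (K3). When passing to $D$, put $C_j=\{i_1,\dots,i_j\}$. Then
$$F_j=q[C_j]=q[C_j\cap D]\,q[C_j\setminus D].$$
Both factors are nonzero because $F_j>0$. For $i_j\in D$, the ratio $F_j/F_{j-1}$ equals $q[C_j\cap D]/q[C_{j-1}\cap D]$. The product telescopes to $q[D]$.

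Thus $\Psi(p)$ agrees with $\psi$ on every entry seen by some arm, and the last claim follows from the first. □

As an example, take $A\to B\to C\to Y$, $B\leftrightarrow Y$, with only the do-nothing arm. For a probability density $p$, put $r(y\mid a,c)=\int p(b\mid a)p(y\mid a,b,c)\,d\nu_B$. With bars denoting integration over $a$,
$$R(p)=p(a)\,\bar p(c\mid b)\,\big[p(b\mid a)p(y\mid a,b,c)-r(y\mid a,c)+\bar r(y\mid c)\big],$$
where $\bar p(c\mid b)=\int p(c\mid a,b)\,d\nu_A$. The reconstruction enforces both the ordinary independence and the Verma constraint of this graph.

For a target $do(x)$, let $D^*$ consist of $Y$ and its ancestors in $\mathcal G\setminus X$.

**Definition 4 (Covered target).** The arms *cover* $x$ if $\sum_z1_{z,D}(v)>0$ for every district $D$ of $D^*$ and every $v$ agreeing with $x$.

Every arm in $\mathbb A$ is covered. When $\mathbb A$ contains all values of each of its intervention sets, coverage is the necessary and sufficient criterion for general identifiability (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022).

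Extend the reward to all coordinates by
$$\mu_x(\psi)=\int y\,q[D^*]\big|_{X=x}\,d\nu_{D^*}.$$
If $1_{z,D}(v)=1$, the recursion for $q[D](v)$ uses only entries seen by $z$. For a covered target, $\theta(p)=\mu_x(\Psi(p))$ is therefore an identifying formula.

**Lemma 3.** *Let $F$ be $\Psi_z$, $\Psi$, $R$ or $\theta$, and let $p,p'$ take values in $[\kappa,1/\kappa]$. The derivative $DF(p)$ given by the chain rule is bounded on $L^2$, and*
$$\|F(p')-F(p)-DF(p)(p'-p)\|_r\le C\|p'-p\|_{2r}^2,\qquad r=1,2.\tag{2}$$
*The constants depend only on $\mathcal G$, $\kappa$ and the domains of the manipulated variables. If $p'\to p$ in $L^2$, then $DF(p')$ and its adjoint converge strongly to $DF(p)$ and its adjoint. The derivatives of $\Gamma$ and $\mu_x$ at a bounded $\psi$ are likewise bounded on $L^2$.*

*Proof.* Each map is a finite composition of sums, products, reciprocals and fixed linear operations that are bounded on every $L^r$. The linear operations are integrations, restrictions of finite coordinates, and multiplications by fixed bounded functions.

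Along the segment from $p$ to $p'$, all intermediate functions are bounded. Variable denominators occur only in step 1, where they are bounded below. By induction and Hölder's inequality, the first derivative of each intermediate function along the segment is $O(\|p'-p\|_r)$ in $L^r$, and the second is $O(\|p'-p\|_{2r}^2)$. Taylor's theorem gives (2).

The derivative and its adjoint are finite sums of compositions of fixed bounded operators and multiplication operators. As $p'\to p$, the multipliers stay bounded and converge in measure. They therefore converge strongly as operators, and so do the compositions. □

## Characterizing the Dependence among Arms

A kernel system need not come from an SCM, even when it is positive: it can violate Bell-type inequalities. We now show that, at a noisy SCM, this distinction does not shrink the tangent space. The construction uses parities on bidirected edges, as in the hedge argument of Shpitser and Pearl (2006). It is also related to the perturbations of the uniform distribution in Evans (2018).

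Fix a $\lambda$-noisy SCM with kernels $Q$, coordinates $\psi$ and arm densities $p$.

**Proposition 4.** *There is a dense linear subspace of directions $\delta\in\Theta$ such that, for each of them and all small $t$, some $(\lambda/2)$-noisy SCM has coordinates $\psi+t\delta+O(t^2)$, with the remainder bounded in $L^\infty$.*

*If all domains are finite, every $\psi'\in\Theta$ with $\|\psi'-\psi\|_\infty\le r_0$ comes from an SCM. Here $r_0>0$ depends only on $\mathcal G$, $\lambda$ and the domains.*

*Proof.* Take a connected set $A$ and a product $c=\prod_{j\in Pa(A)}g_j(v_j)$ of bounded functions, with $E_jg_j=0$ for the sinks of $A$. We first write
$$c=\prod_{i\in A}m_i(v_{Pa(i)}),\qquad E_im_i=0,$$
with bounded $m_i$.

A sink $i$ starts with the factor $g_i$. Any other $i\in A$ starts with a two-valued, nowhere zero, mean-zero function $s_i(v_i)$, and assigns the factor $g_i/s_i$ to one of its children in $A$. Each $j\in Pa(A)\setminus A$ assigns $g_j$ to a child in $A$. Let $m_i$ be the product of the factors held by $i$. The assigned factors depend only on parents, so $E_im_i=0$.

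Choose a bidirected spanning tree of $A$, and place fresh independent uniform signs $U_e$ on its edges. For $i\in A$, add to $f_i$ the term
$$t_i\,m_i\prod_{e\ni i}U_e,\qquad\text{where }|t_i|=|t|^{1/|A|}\text{ and }\prod_{i\in A}t_i=t.$$
Do this simultaneously for finitely many triples $(A_l,c_l,t^{(l)})$, using separate signs for each. For small $t^{(l)}$, the result is a $(\lambda/2)$-noisy SCM conforming to $\mathcal G$.

Expand the product defining its kernel on $C$. Suppose the variables contributing their $l$-th added term form a nonempty proper subset of $A_l$. Some tree edge then has exactly one endpoint in that subset. Its sign occurs once, so the expectation vanishes. The new kernel is consequently
$$\sum_{L}\Big(\prod_{l\in L}t^{(l)}c_l\Big)\,Q\Big[C\setminus\bigcup_{l\in L}A_l\Big],\tag{3}$$
where $L$ ranges over collections whose sets $A_l$ are pairwise disjoint subsets of $C$.

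Set every $t^{(l)}=t$, and let $c_A$ be the sum of the $c_l$ with $A_l=A$. By (3), the coordinates are polynomial in $t$, with derivative at zero
$$(\mathsf Lc)_C=c_C+\sum_{A\subsetneq C}\mathsf C_C\big(c_A\,Q[C\setminus A]\big).$$
The operator $\mathsf L$ on $\Theta$ is the identity plus a bounded nilpotent operator, so it is boundedly invertible. Finite sums of the products considered above are dense in $\Theta$, and hence so is their image under $\mathsf L$.

For finite domains, take the $c_l$ to be a fixed basis of $\Theta$ and vary the $t^{(l)}$ separately. Formula (3) gives a polynomial map whose coefficients, and whose inverse derivative at zero, are bounded in terms of $\mathcal G$, $\lambda$ and the domains. The inverse function theorem gives $r_0$. □

Define a bounded operator on $\mathcal H$ by
$$\mathsf Es=\frac{DR(p)[ps]}{p}.$$

**Theorem 5 (Tangent space).** *At every noisy SCM, $\mathsf E^2=\mathsf E$, and*
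$$\mathcal T=\operatorname{range}\mathsf E=\{D\Gamma(\psi)\delta/p:\delta\in\Theta\},\qquad \mathcal T^\perp=\operatorname{range}(I-\mathsf E^*).$$
*The scores of paths include a dense linear subspace of $\mathcal T$.*

*Proof.* For bounded $\delta$ and small $t$, Proposition 2 gives $R(\Gamma(\psi+t\delta))=\Gamma(\psi+t\delta)$. Differentiating and extending by continuity yields $DR\,D\Gamma=D\Gamma$. Also $DR=D\Gamma\,D\Psi$, since $\Gamma$ ignores the entries on which $\Psi(p)$ and $\psi$ differ. Thus $DR$ is idempotent and has the same range as $D\Gamma$. This range is closed.

Along any path, $R(p_t)=p_t$. By (2), $(I-DR)(p_t-p)=O(t^2)$ in $L^1$. Dividing by $t$ shows that the score satisfies $\mathsf Es=s$. Conversely, Proposition 4 provides the scores $D\Gamma\delta/p$ for a dense linear subspace of directions $\delta$.

Finally, $\mathcal T^\perp=\ker\mathsf E^*=\operatorname{range}(I-\mathsf E^*)$, because $\mathsf E^*$ is idempotent. □

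## Combining Expressions Efficiently

Fix a covered target $x$, and define $\varphi\in\mathcal H$ by $D\theta(p)[ps]=\langle\varphi,s\rangle$. Every $h\in\mathcal H$ gives another identifying formula,
$$\theta_h(p')=\theta(p')-\sum_zw_z\int h_z\,\big(p'_z-R_z(p')\big).\tag{4}$$
The correction compares the means of $h$ with their reconstructions, so it vanishes on noisy SCMs. The gradient of $\theta_h$ at $p$ is $\varphi-(I-\mathsf E^*)h$.

An estimator is *regular* if its centered, $\sqrt n$-scaled limit law is the same along every path with $t=n^{-1/2}$. We use two standard facts about locally asymptotically normal experiments with a linear space of scores (van der Vaart and Wellner 1996, Theorem 3.11.2; van der Vaart 1998, Section 25.3). Suppose the target has derivative $\langle\varphi,s\rangle$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$.

- The limit law of a regular estimator is $N(0,\|\Pi\varphi\|^2)$ convolved with another law.
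- An asymptotically linear estimator is regular exactly when its influence function differs from $\varphi$ by an element of $\mathcal T^\perp$.

To pass from $\mathsf E$ to $\Pi$, we use an operator identity of Kerzman and Stein (1978).

**Theorem 6 (Efficiency bound).** *At every noisy SCM and for every covered target, the equation*
$$(I+\mathsf E-\mathsf E^*)h=\varphi\tag{5}$$
*has a unique solution, and $\|h\|\le\|\varphi\|$. The efficient influence function is $\varphi_{\rm eff}=\mathsf Eh$, which is the gradient of $\theta_h$. Every regular estimator has asymptotic variance at least $\sigma^2=\|\varphi_{\rm eff}\|^2$.*

*Moreover, the influence function of every regular asymptotically linear estimator is the gradient of a formula of the form (4).*

*Proof.* Densities along a path are bounded above and below, so the path is differentiable in quadratic mean. The experiment is therefore locally asymptotically normal with information $\|s\|^2$. By Lemma 3, the target has derivative $\langle\varphi,s\rangle$. Theorem 5 lets us apply the two facts above.

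The operator $\mathsf S=\mathsf E-\mathsf E^*$ is skew-adjoint, so $\langle(I+\mathsf S)h,h\rangle=\|h\|^2$. By the Lax–Milgram lemma, $I+\mathsf S$ has an inverse of norm at most one.

Equation (5) reads $\varphi=\mathsf Eh+(I-\mathsf E^*)h$. By Theorem 5, the summands lie in $\mathcal T$ and $\mathcal T^\perp$ respectively. Hence $\mathsf Eh=\Pi\varphi$. The last statement follows from the description of $\mathcal T^\perp$. □

Equation (5) needs no regularization. With $\gamma=1/(1+\|\mathsf S\|^2)$, skew-adjointness gives $\|(1-\gamma)I-\gamma\mathsf S\|^2\le1-\gamma$. The iteration $h\leftarrow h+\gamma(\varphi-h-\mathsf Sh)$ thus converges geometrically.

The solvability of (5) did not use idempotence. We can therefore solve it at density estimates that violate the constraints of the graph. This gives a one-step estimator with the usual cross-fitting.

> **Algorithm 2 (Efficient estimation).**
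>
> 1. Split each arm's data in half. Estimate probability densities $\hat p_z$ from the first halves.
> 2. Form $\hat{\mathsf E}$ and $\hat\varphi$ at $\hat p$, using the inner product defined by $\hat p$. Solve (5) for $\hat h$, and put $\hat\varphi_{\rm eff}=\hat{\mathsf E}\hat h$.
> 3. With $\mathbb P_z$ the empirical mean over the second half of arm $z$, compute
> $$\theta_{\hat h}(\hat p)+\sum_zw_z\Big(\mathbb P_z\hat\varphi_{{\rm eff},z}-\int\hat\varphi_{{\rm eff},z}\,\hat p_z\Big).$$
> 4. Exchange the halves and return the average $\hat\mu_x$ of the two results.

**Theorem 7 (Attainment).** *Let the SCM be noisy and the target covered. Suppose the $\hat p_z$ take values in a fixed interval $[\kappa,1/\kappa]$ and $\|\hat p-p\|_4=o_P(n^{-1/4})$. Then $\hat\mu_x$ is regular, and*
$$\sqrt n(\hat\mu_x-\mu_x)\Rightarrow N(0,\sigma^2).$$

*Proof.* By (5), $\hat\varphi_{\rm eff}=\hat\varphi-(I-\hat{\mathsf E}^*)\hat h$ is the gradient of $\theta_{\hat h}$ at $\hat p$. Since $\theta_{\hat h}(p)=\mu_x$, the error in step 3 equals
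$$\sum_zw_z(\mathbb P_z-P_z)\hat\varphi_{{\rm eff},z}+\Big[\theta_{\hat h}(\hat p)+D\theta_{\hat h}(\hat p)(p-\hat p)-\theta_{\hat h}(p)\Big],$$
where $P_z$ denotes expectation under $p_z$. We have $\|\hat h\|_2=O(1)$. By (2) and Cauchy–Schwarz, the bracket is $O(\|\hat p-p\|_4^2)=o_P(n^{-1/2})$.

Write $\mathsf B=I+\mathsf E-\mathsf E^*$, and define $\hat{\mathsf B}$ likewise. Then
$$\hat h-h=\hat{\mathsf B}^{-1}\big[(\hat\varphi-\varphi)+(\mathsf B-\hat{\mathsf B})h\big].$$
The inverses are uniformly bounded on $L^2$. Lemma 3 therefore gives $\hat h\to h$ and $\hat\varphi_{\rm eff}\to\varphi_{\rm eff}$ in $L^2$, in probability.

Conditionally on the first halves, Chebyshev's inequality lets us replace $\hat\varphi_{\rm eff}$ by $\varphi_{\rm eff}$ in the sum, at a cost of $o_P(n^{-1/2})$. Averaging the two folds gives asymptotic linearity with influence function $\varphi_{\rm eff}$. The central limit theorem and the second standard fact finish the proof. □

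Standard density estimators meet the rate condition on finite domains. They also meet it when the continuous variables range over $[0,1]^d$ and the arm densities are Hölder of order greater than $d/2$.

The order of the bound has a simpler description. Let $g\in\Theta$ be the $L^2$ gradient of $\mu_x(\psi)$. Let $w_A(v)=\sum_zw_z1_{z,A}(v)$ be the fraction of pulls that see a given entry. Define the Fisher information of arm $z$ by
$$I_z(\delta)=\int(D\Gamma_z\delta)^2/p_z .$$

**Corollary 8 (Effective sample size).** *For a $\lambda$-noisy SCM and a covered target,*
$$\sigma^2\asymp\sum_A\int_{w_A>0}\frac{g_A^2}{w_A}.$$
*The constants depend only on $\mathcal G$, $\lambda$ and the domains of the manipulated variables. In particular, they do not depend on the allocation $w$.*

*Proof.* Differentiating Proposition 2 gives $D\Gamma_z\delta=D\Gamma_z\delta^z$ and $D\Psi_zD\Gamma_z\delta=\delta^z$. By Lemma 3,
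$$I_z(\delta)\asymp\|\delta^z\|_2^2.\tag{6}$$
By Theorem 5, $\sigma^2$ is the supremum of $(\sum_A\int g_A\delta_A)^2/\sum_zw_zI_z(\delta)$. The denominator is comparable to $\sum_A\int w_A\delta_A^2$, and $g_A$ vanishes where $w_A=0$. Apply Cauchy–Schwarz, which is tight at $\delta_A=g_A/w_A$. □

Return to the front-door graph with binary variables and an inactive confounder. Let $X$ be a fair coin, and for $\Delta\le1/4$ let
$$P(W{=}1\mid x)=\frac{1+2x}{4},\qquad P(Y{=}1\mid W{=}j)=\frac12+\Delta(2j-1).$$
For the target $do(X{=}0)$, the gradient has size $\Delta$ on $\{W\}$ and size one on $\{Y\}$. All three arms see $\{Y\}$. Let $\alpha$ be the fraction of pulls spent on $do(X{=}0)$ and the do-nothing arm together. Corollary 8 gives $\sigma^2\asymp1+\Delta^2/\alpha$.

Applied to those two arms alone, the corollary gives order $1/\alpha$. They are the only arms that Algorithm 3 of Lee and Bareinboim (2019) uses for this target. The ratio between the two variances is unbounded as $\alpha,\Delta\to0$.

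## Integrating the Bound into MAB Algorithms

We now let a solver choose arms adaptively. In this section, all domains are finite and $\|\cdot\|$ is the maximum norm. The SCM $\mathcal M$ is $\lambda$-noisy and has a unique best arm $*$ in $\mathbb A$. The gaps are $\Delta_z=\mu_*-\mu_z$. Constants depend only on $\mathcal G$, $\lambda$ and the domains.

Let $\ell_x(\delta)=\int y\,D\Gamma_x\delta$. Define $c(\mathcal M)$ as the minimum of $\sum_{z\ne*}\eta_z\Delta_z$ over $\eta\ge0$ such that
$$\sum_{z\ne*}\eta_zI_z(\delta)\ \ge\ \frac{2\,\ell_x(\delta)^2}{\Delta_x^2}\qquad\text{for all arms }x\ne*\text{ and all }\delta\text{ with }\delta^*=0.\tag{7}$$
This is a semidefinite program. It asks that each suboptimal reward have efficiency bound at most $\Delta_x^2/2$ when the distribution of the best arm is known. Cauchy–Schwarz gives
$$\ell_x(\delta)^2\le I_x(\delta),\tag{8}$$
so the program is feasible.

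Let $\mathcal K$ be the set of coordinates of nonnegative kernel systems. It is compact and contains the coordinates of every SCM on these domains. For $\psi+\delta\in\mathcal K$, put $K_z(\delta)=\mathrm{KL}(p_z\,\|\,\Gamma_z(\psi+\delta))$. Then
$$K_z(\delta)\ge c_0\|\delta^z\|^2.\tag{9}$$
Indeed, $\|\delta^z\|=O(\|\Gamma_z(\psi+\delta)-p_z\|)$. This follows from Proposition 2 when the latter distance is below half the minimum of $p_z$, and from boundedness of $\mathcal K$ otherwise. Pinsker's inequality then gives (9).

For small $\|\delta^z\|$, Taylor expansion and (6) give
$$K_z(\delta)=\tfrac12I_z(\delta)\big(1+O(\|\delta^z\|)\big),\qquad \mu_z(\psi+\delta)-\mu_z=\ell_z(\delta)+O(\|\delta^z\|^2).\tag{10}$$

**Lemma 9.** *There is a constant $C$ such that the following hold with $b_z=C\Delta_z^{-3/2}$.*

*(i) Suppose $\eta\ge0$ satisfies $\sum_{z\neq*}\eta_zK_z(\delta)\ge1$ for every SCM $\psi+\delta$ with positive arm densities, with $\delta^*=0$, and in which $*$ is not optimal. Then $\eta+b$ satisfies (7).*

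*(ii) Suppose $\eta\ge0$ satisfies (7). Then $\sum_{z\ne*}(\eta_z+b_z)K_z(\delta)>1$ whenever $\psi+\delta\in\mathcal K$, $\delta^*=0$, and some $x\ne*$ has $\mu_x(\psi+\delta)\ge\mu_*$.*

*Proof.* Fix $x\neq*$ and write $\Delta=\Delta_x$. Raising the reward of $x$ by $\Delta$ forces $K_x\ge2\Delta^2$, by Pinsker's inequality. If $\Delta$ exceeds a small constant $\Delta_0$, this and (8) show that $b_x$ alone suffices for large $C$. So assume $\Delta\le\Delta_0$. The implied constants below do not depend on $C\ge1$.

*Truncation.* Divide $\delta$ into blocks, indexed by a connected set $A$ and a value of $Pa(A)\setminus A$. Let $m$ be their number. Each arm sees whole blocks, and setting a block to zero preserves membership in $\Theta$.

Put $r=\|\delta^x\|>0$ and fix a large constant $B$. One of the intervals $(B^jr,B^{j+1}r]$, $0\le j\le m$, contains the norm of no block. Obtain $\tilde\delta$ by setting to zero all blocks above that interval. Then $\tilde\delta^x=\delta^x$ and $\|\tilde\delta\|\le B^mr$.

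For each $z$, either $\tilde\delta^z=\delta^z$ or $\|\tilde\delta^z\|\le\|\delta^z\|/B$. By (6) and (9), we can choose $B$ so that the second case implies $I_z(\tilde\delta)\le I_z(\delta)$, and also $I_z(\tilde\delta)\le K_z(\delta)$ when $\psi+\delta\in\mathcal K$.

*(i)* If (7) fails for $\eta+b$ at $x$, there is a $\delta$ with $\delta^*=0$, $\ell_x(\delta)=\Delta$ and $\sum(\eta_z+b_z)I_z(\delta)<2$. By (6), (8) and truncation,
$$\|\tilde\delta\|=O(\Delta^{3/4}),\qquad\sum\eta_zI_z(\tilde\delta)<2-C\sqrt\Delta .$$
Put $\delta'=(1+C_1\sqrt\Delta)\tilde\delta$. For a suitable constant $C_1$ and small $\Delta_0$, (10) gives $\mu_x(\psi+\delta')>\mu_*$. Proposition 4 realizes $\psi+\delta'$ by an SCM, whose arm densities are positive and whose arm $*$ is unchanged. However,
$$\sum\eta_zK_z(\delta')\le(1-C\sqrt\Delta/2)\big(1+O(\sqrt\Delta)\big)<1$$
for large $C$. This contradicts the hypothesis.

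*(ii)* Suppose the sum is at most one. By (9) and Pinsker's inequality,
$$\|\delta^x\|=O(\Delta^{3/4}),\qquad \sum\eta_zK_z(\delta)\le1-2C\sqrt\Delta.$$
Truncation and (10) give $I_z(\tilde\delta)\le2K_z(\delta)(1+O(\sqrt\Delta))$ for every $z$. They also give $\ell_x(\tilde\delta)\ge\Delta(1-O(\sqrt\Delta))$. Applying (7) to $\tilde\delta$ yields
$$1-O(\sqrt\Delta)\le(1-2C\sqrt\Delta)\big(1+O(\sqrt\Delta)\big),$$
which is false for large $C$. □

Our solver follows the estimate, test and fall back scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). It uses only (K1)–(K3) and nonnegativity, and it does not need to know $\lambda$.

Let $\mathcal K_a\subseteq\mathcal K$ be the compact set on which some other arm is at least as good as $a$. For counts $N=(N_z)$, define
$$\Phi_a(N,p')=\min_{\psi'\in\mathcal K_a}\sum_zN_z\,\mathrm{KL}\big(p'_z\,\|\,\Gamma_z(\psi')\big).$$

> **Algorithm 3 (Solver for horizon $T$).** Put $L=\log T$.
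>
> 1. Pull each arm $\lceil\sqrt L\rceil$ times. Compute the empirical distributions $\hat p$, best arm $\hat a$ and gaps $\hat\Delta_z$.
> 2. Choose integers $N_z\in[\sqrt L,L^2]$ minimizing $\sum_zN_z\hat\Delta_z$, subject to $\Phi_{\hat a}(N,p')\ge L+\sqrt L$ for all tuples of distributions with $\|p'-\hat p\|\le L^{-1/8}$.
> 3. Draw $N_z$ fresh samples from each arm, with empirical distributions $\tilde p$. If $\Phi_{\hat a}(N,\tilde p)\ge L+\sqrt L$, play $\hat a$ until the end.
> 4. If step 2 is infeasible or the test fails, run UCB afresh.

A solver is *consistent* if its expected regret $\mathrm{Reg}_T$ is $o(T^\epsilon)$, for all $\epsilon>0$, on every SCM conforming to $\mathcal G$ with the given domains.

**Theorem 10 (Regret).** *Let $\mathcal M$ be $\lambda$-noisy, with finite domains and a unique best arm. Every consistent solver satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ \ge\ c(\mathcal M)-C\sum_{z\ne*}\Delta_z^{-1/2}.$$
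*Algorithm 3 is consistent and satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ \le\ c(\mathcal M)+C\sum_{z\ne*}\Delta_z^{-1/2}.$$
*The constant $C$ depends only on $\mathcal G$, $\lambda$ and the domains.*

*Proof.* *Lower bound.* Let $N_z(T)$ count the pulls of $z$. We use the standard change-of-measure bound (Graves and Lai 1997; Garivier, Ménard, and Stoltz 2019). For a consistent solver and any SCM $\psi+\delta$ in which $*$ is not optimal,
$$\liminf_T\frac{\sum_z\mathbb E[N_z(T)]\,K_z(\delta)}{\log T}\ge1.$$
If the lower limit of $\mathrm{Reg}_T/\log T$ is finite, take a subsequence attaining it along which $\mathbb E[N_z(T)]/\log T\to\eta_z$ for all $z\ne*$. Since $\delta^*=0$ implies $K_*(\delta)=0$, Lemma 9(i) applies. Hence $\sum(\eta_z+b_z)\Delta_z\ge c(\mathcal M)$.

*Consistency.* Under any SCM, if $\hat a$ is suboptimal then the true coordinates lie in $\mathcal K_{\hat a}$. A wrong commitment therefore requires $\sum_zN_z\mathrm{KL}(\tilde p_z\|p_z)\ge L+\sqrt L$. Conditionally on step 1, the method of types bounds this probability by
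$$(L^2+1)^{O(1)}e^{-L-\sqrt L}=O(1/T).$$
Exploration costs $O(L^2)$, and UCB costs $O(L)$ on each fixed model. The solver is thus consistent.

*Upper bound.* Let $\eta$ solve (7). Set $N^\circ_*=\lfloor L^2\rfloor$ and $N^\circ_z=\lceil(\eta_z+b_z)L\rceil$ for $z\neq*$. We claim that, for large $T$,
$$\Phi_*(N^\circ,p')\ge L+\sqrt L\quad\text{whenever }\|p'-p\|\le2L^{-1/8}.$$
Otherwise, along a subsequence, $p'\to p$ and the minimizers converge to some $\psi+\delta\in\mathcal K_*$. Joint lower semicontinuity of KL gives $K_*(\delta)=0$ and $\sum_{z\ne*}(\eta_z+b_z)K_z(\delta)\le1$. By (9), $\delta^*=0$, which contradicts Lemma 9(ii).

By Hoeffding's inequality, with probability $1-o(L^{-2})$, both $\hat p$ and $\tilde p$ (if drawn) lie within $L^{-1/8}/2$ of $p$. On this event, for large $T$, we have $\hat a=*$, the counts $N^\circ$ are feasible in step 2, and the test passes. Since $\hat\Delta_z/\Delta_z\to1$ for $z\neq*$, exploration costs at most
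$$\Big(\sum_{z\ne*}(\eta_z+b_z)\Delta_z+o(1)\Big)L.$$
The complementary event contributes $O(1)$, by the bounds used for consistency. □

## Conclusions

We studied how much the arms of a structural causal bandit reveal about one another. At noisy SCMs with finite manipulated variables, the three identities behind causal identification determine the entire tangent space. Reconstructing the arms from these identities generates every influence function, and one well-posed linear equation selects the efficient one. On finite domains with a unique best arm, the same information determines optimal regret up to the error in Theorem 10.

The results have limits. Without noise, inequality constraints can be active, and our lower bounds make no claim there. The error in Theorem 10 is small relative to the cost of unrelated arms as the smallest gap shrinks, but it can exceed $c(\mathcal M)$ when sharing removes nearly all of that cost. The number of connected sets can also be exponential in $|V|$, and we make no claim of polynomial running time.
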